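\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}{Example}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\Lx}{\Lambda^{\times}}
\newcommand{\Ls}{\Lambda_{\star}}
\newcommand{\ls}{\lambda_{\star}}
\newcommand{\Pn}{\mathbb{P}^{(n)}}
\newcommand{\Fn}{\mathbb{F}^{(n)}}
\newcommand{\B}{\boldsymbol{B}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\Z}{\boldsymbol{Z}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cP}{\mathcal{P}}

\title{Nonparametric Survival Estimation with Contaminated Events\\
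and Delayed Reviews of Unknown Accuracy}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Expert Kaplan--Meier estimators correct for falsely recorded events, but they inherit any bias of the expert. We show that the expert's accuracy need not be known when recorded events are reviewed after a random delay, as when a closed insurance claim is reopened. We assume independent censoring, delays independent of the event times, error rates that depend only on the delay and the covariates, and a true-event hazard that is multiplied by an unknown constant after a false event. All hazards, the delay distribution and the error rates are unknown functions. Suppose that only running claims are reopened, that false events can occur at all times, and that reopenings can follow arbitrarily soon. The survival function is then identified on a finite window whenever time and the two cumulative hazards are linearly independent there. Boundary cases apart, this condition is also necessary. Identification persists for a reviewer who errs in both directions, in smooth models that avoid two explicit differential equations. Under regularity conditions, we attain in both cases the convergence rate available with a perfect expert. In the first case we also obtain functional weak convergence and, without covariates, the minimax rate near the unidentified set.

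\medskip\noindent
\emph{MSC:} 62N02, 62G20.\\
\emph{Keywords:} right-censoring, event adjudication, identifiability, age--period--cohort model, weak convergence.
\end{abstract}

\section{Introduction}

A recorded event is not always a true event. A disability claim may be closed while the claimant is still disabled, and a Kaplan--Meier estimator that accepts every closure then understates the durations. Bladt and Furrer~\cite{BF} proposed to let an expert decide which events to accept. Bladt and Dinesen~\cite{BD} added covariates and developed the asymptotic theory. They show that an unbiased expert gives a consistent, asymptotically Gaussian estimator, and that a biased expert leaves a bias that does not vanish. That bias depends on the quality of the expert, which their data do not reveal. The central practical question is therefore left open: can the survival function be recovered when nobody knows how good the expert is?

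We give a positive answer by using a feature of the disability example in~\cite{BD} that their model does not record. Closed claims are sometimes reopened, and this happens after a delay. A reviewer who examines at duration $w+u$ a claim closed at duration $w$ assesses whether it is still running at $w+u$. In the meantime, falsely closed claims have been terminating unobserved. The true hazard thus affects the reopenings through $w+u$, whereas the habits of the reviewer act through $u$. We show that the two effects can be separated. No event has to be confirmed, the window may be short, and an unknown share of the false closures may never be discovered.

Mathematically, we work with independent censoring, a delay independent of the event times, and error rates that are unknown functions of the delay and the covariates. We first treat reviewers who reopen only running claims. Under two support conditions, the whole nonparametric model is then determined up to two real constants. If a false closure multiplies the true hazard by an unknown factor, a linear independence condition removes both constants. The true and false event times may therefore be dependent, and their dependence is identified too. We then allow errors in both directions, and prove the same conclusions for smooth models satisfying two nondegeneracy conditions. Under boundedness and regularity assumptions, both models admit estimators with the rate that~\cite{BD} obtains from a perfect expert. For the first model, the estimator is explicit after one concave maximization, has a Gaussian limit, and without covariates is minimax as identification becomes weak.

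Earlier approaches obtain the missing information in other ways. Cook and Kosorok~\cite{CK} weight events by confirmation probabilities learned from completed adjudications, and~\cite{BFS} treats delays and adjudication in parametric multistate models. Recent work uses validated subsamples~\cite{Hait} or inaccurate diagnoses within semiparametric hazard models~\cite{DZW}. Our review is a misclassified current status observation, which~\cite{MJ} studies with known error rates. Unknown error rates are classically identified from several tests applied to several populations~\cite{HW}. Treating closures that are never reopened as cured would require sufficient follow-up~\cite{MZ} and the eventual discovery of every error. Dependence between competing risks is not identified from the first event alone~\cite{Tsiatis}, and our way of modelling it follows~\cite{Freund,SR}.

Two ideas are borrowed from other subjects. Effects of $w$, $u$ and $w+u$ are determined up to a linear trend, as is well known in age--period--cohort analysis~\cite{KNN}; see~\cite{LMNP} for the estimation of densities of this form. The functional equation behind two-sided errors is of the kind studied in web geometry~\cite{BB} and in the theory of addition theorems~\cite{BrB}. We give a direct proof of what we need.

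The paper is organized as follows. Section~\ref{s:model} describes the model and Section~\ref{s:id} treats identification. Section~\ref{s:cons} constructs the estimators and gives their rates. Section~\ref{s:weak} establishes weak convergence, and Section~\ref{s:concl} concludes. The proofs are collected in the appendices.

\section{Contaminated events under delayed review}\label{s:model}

We recall the contamination set-up of~\cite{BF,BD} and then add the reviewer. We use the language of insurance claims throughout.

\subsection{Preliminaries}

Let $X$ be the time of the true event, $Y$ the time of a false event, and $C$ a censoring time. The claim is closed at $T=X\wedge Y$. We observe
\[
W=T\wedge C,\qquad \delta=1_{(T\le C)},
\]
and a covariate $\Z\in\mathbb R^k$ with density $g$. All distributions and independence statements are conditional on $\Z=\z$ for a fixed $\z$, which we suppress. Every quantity below may thus depend on $\z$.

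Fix a window $[0,\tau]$. The target is $F(t)=P(X\le t)$. Put $H(t)=P(W\le t)$, $\bar H=1-H$ and $H_1^\times(t)=P(W\le t,\delta=1)$. The na\"ive conditional Nelson--Aalen estimator~\cite{Beran} estimates
\begin{equation}\label{naive}
\Lx(t)=\int_{[0,t]}\frac{\dd H_1^\times(s)}{\bar H(s-)}.
\end{equation}

\subsection{Survival analysis with reopenings}

\begin{definition}[The reviewer]\label{reviewer}
A closed claim is reviewed at time $T+D$. The delay $D\in(0,\infty]$ has law $Q$ and is independent of $(X,Y)$, and $D=\infty$ means that there is no review. Given $(X,Y,D)$, the claim is reopened with probability $\rho_1(D)$ if $X>T+D$, and with probability $\rho_0(D)\le\rho_1(D)$ otherwise. The reviewer is \emph{one-sided} if $\rho_0=0$.
\end{definition}

None of $Q,\rho_0,\rho_1$ is known. We write $Q_0=\rho_0Q$ and $Q_1=(\rho_1-\rho_0)Q$ for the resulting measures on $(0,\infty)$. The one-sided case covers a claimant who appeals after an independent waiting time if still disabled.

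\begin{assumptions}[The model]\label{model}
The following hold throughout.
\begin{enumerate}
\item $P(X=Y\le\tau)=0$. The cause-specific cumulative hazards of $T$, namely $\Lambda$ for true events and $\Gamma$ for false events, are continuous on $[0,\tau]$ and vanish at $0$.
\item There is a continuous non-decreasing $\Ls$ with $\Ls(0)=0$ such that
\[
P(X>t\mid Y=w,X>w)=e^{\Ls(w)-\Ls(t)},\qquad w\le t\le\tau.
\]
\item $C$ is independent of $(X,Y,D)$ and the review jointly, and $P(C>\tau)>0$.
\end{enumerate}
\end{assumptions}

The model is \emph{proportional} if $\Ls=\beta\Lambda$ for some $\beta>0$. Independent $X$ and $Y$ give $\beta=1$. A value $\beta>1$ says that falsely closed claims terminate faster than open ones.

Set $V=D$ if the claim is reopened and $T+D<C$, and set $V=\infty$ otherwise. The data are iid copies of $(W,\delta,V,\Z)$. Reviews that uphold a closure need not be recorded, and nothing after a reopening is used. Since $P(C>t)=\bar H(t)e^{\Lx(t)}$, the law $R$ of $(W,V)$ on the triangle $\{w+u\le\tau\}$ is
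\begin{equation}\label{R}
R(\dd w,\dd u)=\bar H(w+u)e^{\Lx(w+u)-\Lx(w)}
\Big\{\Lx(\dd w)Q_0(\dd u)+e^{\Ls(w)-\Ls(w+u)}\Gamma(\dd w)Q_1(\dd u)\Big\}.
\end{equation}
Moreover, $\Lx=\Lambda+\Gamma$ and
\begin{equation}\label{F}
1-F(t)=e^{-\Lx(t)}+\int_{(0,t]}e^{-\Lx(w)+\Ls(w)-\Ls(t)}\,\dd\Gamma(w).
\end{equation}

A \emph{specification} consists of $\Lambda,\Gamma,\Ls,Q_0,Q_1$ and the law of $C$. Any three continuous cumulative hazards, and any $Q_0,Q_1$ of combined mass at most one, can occur. Two specifications are \emph{equivalent} if they give the same $H$ and $H_1^\times$ on $[0,\tau]$ and the same $R$ on the triangle. This means that the observations up to time $\tau$ have the same law. A quantity is \emph{identified} within a class if all equivalent specifications in the class agree on it. Tildes denote a second specification.

\section{Identification}\label{s:id}

We begin with one-sided reviewers, for which no smoothness is needed.

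\begin{theorem}[What reopenings determine]\label{gauge}
Let $Q_0=0$, let $\Gamma$ be strictly increasing, and let $Q_1((0,u])>0$ for every $u>0$. A second one-sided specification is equivalent to the first if and only if it has the same censoring law on $[0,\tau]$ and, for some $c>0$ and $\kappa\in\mathbb R$,
\begin{equation}\label{orbit}
\tilde\Gamma=c\,\Gamma,\quad
\tilde\Lambda=\Lambda+(1-c)\Gamma,\quad
\tilde\Lambda_\star(t)=\Ls(t)+\kappa t,\quad
\tilde Q_1(\dd u)=c^{-1}e^{\kappa u}Q_1(\dd u)
\end{equation}
on $[0,\tau)$. In that case, $\tilde F=F$ on $[0,\tau]$ if and only if $(c,\kappa)=(1,0)$.
\end{theorem}

Even with $\Ls$ unrestricted, outside information is thus needed for at most two numbers. In the proportional model the data can supply both.

\begin{corollary}[Identification of the survival function]\label{iff}
Let the conditions of Theorem~\ref{gauge} hold, and consider proportional one-sided specifications.
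\begin{enumerate}
\item If $\beta$ is known and $\Gamma$ is not linear, then $F$ is identified on $[0,\tau]$.
\item If $\beta$ is unknown and $t,\Lambda(t),\Gamma(t)$ are linearly independent on $[0,\tau]$, then $\beta$ and $F$ on $[0,\tau]$ are identified.
\end{enumerate}
If $\Lambda(\tau)>0$ and $Q_1((0,\tau])<1$, each condition is also necessary for the identification of $F$ in its case.
\end{corollary}

\begin{remark}\label{pool}
Suppose that $Q_1$ and $\beta$ are known to be common to several covariate values, each satisfying the conditions of Theorem~\ref{gauge}. The last identity in~\eqref{orbit} makes $(c,\kappa)$ common too. It then suffices that $t,\Lambda,\Gamma$ be linearly independent as functions of $(t,\z)$. This can hold for hazards that are constant in time.
\end{remark}

We now allow the reviewer to reopen claims that have ended. Call a specification \emph{smooth} if $\Lambda,\Gamma,\Ls,Q_0,Q_1$ have $C^4$ densities $\lambda,\gamma,\ls,q_0,q_1$ on $[0,\tau]$, with $\gamma>0$ and $q_1>0$. Let $\pi=\gamma/(\lambda+\gamma)$ be the share of closures that are false.

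\begin{assumptions}[Nondegeneracy]\label{nondeg}
There is no open subinterval of $[0,\tau]$ on which either of the following holds.
\begin{enumerate}
\item $(\ls')^2-\ls^4$ is a polynomial in $\ls$ of degree at most three.
\item $(\log\pi+\Ls)''=0$.
\end{enumerate}
\end{assumptions}

The first equation is that of elliptic functions and their degenerations. No non-constant Gompertz--Makeham hazard solves it, since for such a hazard $(\ls')^2$ is quadratic in $\ls$.

\begin{theorem}[Identification with errors in both directions]\label{twosided}
Let a smooth specification satisfy Assumptions~\ref{nondeg}. Every equivalent smooth specification has $\tilde q_0=q_0$ and satisfies~\eqref{orbit} for some $(c,\kappa)$. If, in addition, the model is proportional and $1,\lambda,\gamma$ are linearly independent, then $\beta$ and the functions $F,\Gamma,q_0,q_1$ on $[0,\tau]$ are identified among smooth proportional specifications.
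\end{theorem}

\begin{remark}
Neither part of Assumptions~\ref{nondeg} can simply be deleted from the first assertion. Let $q_0>0$ and $\pi<1$, and put
\begin{equation}\label{f}
f(w,u)=q_1(u)\pi(w)e^{\Ls(w)-\Ls(w+u)}.
\end{equation}
By~\eqref{R}, the reopenings reveal only $q_0+f$. If $\ls$ is constant and $q_1(u)\propto e^{\ls u}$, then $f\propto\pi(w)$. If $\pi\propto e^{-\Ls}$ and $q_1$ is constant, then $f\propto\pi(w+u)$. In both cases a small constant can be moved from $q_0$ to $f$.
\end{remark}

\begin{example}[The disability portfolio]
The imperfect expert of~\cite[Example~1]{BD} rejects a closure at $w$ with probability $p_0\pi(w)$. This corresponds to a one-sided review without delay. If $p_0\in(0,1)$ is unknown, replacing $(\Gamma,p_0)$ by $(c\Gamma,p_0/c)$ with $p_0<c<1$, and keeping $\Lx$, leaves the law of the data unchanged. So $F$ is not identified by that expert.

Now add a smooth delayed review to the simulation design of~\cite{BD}. There, $\lambda(t)=0.01e^{0.02(t+z_{\rm age})}$, and the contamination hazard is $0.005+0.02N$ for a count $N\sim\mathrm{Pois}(0.3)$, which we take independent of age. Conditionally on age alone, $\beta=1$ and
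\[
\gamma(t)=0.005+0.006e^{-0.02t}.
\]
The functions $1,\lambda,\gamma$ are linearly independent and $\lambda$ is Gompertz. The function $\log\pi+\Lambda$ is analytic on $\mathbb R$ and grows exponentially, so it is affine on no interval. Theorem~\ref{twosided} therefore applies on every window, for all smooth $q_0\ge0$ and $q_1>0$.
\end{example}

\section{Functional consistency}\label{s:cons}

We first invert~\eqref{R} explicitly for one-sided reviewers. Fix $0<b<\theta$ with $\theta+b\le\tau$, and let $\cR=[0,\theta]\times[0,b]$. Write $\|h\|_{BV}$ for the supremum norm of $h$ plus its total variation. We identify a function with the measure that has it as Lebesgue density.

\begin{assumptions}[The class $\cP_L$]\label{class}
The specification is proportional and one-sided, and:
\begin{enumerate}
\item $\beta\in[1/L,L]$, $\Lambda(\tau)\le L$ and $P(C>\tau)\ge1/L$;
\item $\Gamma$ has a density $\gamma$ on $[0,\tau]$ and $Q_1$ has a density $q_1$ on $[0,b]$, both at least $1/L$ and of $BV$ norm at most $L$.
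\end{enumerate}
\end{assumptions}

No smoothness beyond continuity is imposed on $\Lambda$, and none on the censoring law. For a signed measure $\mu$, put $\|\mu\|_\circ^2=\int_b^\theta\mu((b,t])^2\dd t$. We measure the strength of identification by
\[
\varsigma=\min_{|v|=1}\|v_0+v_1t+v_2\Lambda+v_3\Gamma\|_\circ .
\]
It is positive exactly when $1,t,\Lambda,\Gamma$ are linearly independent on $[b,\theta]$.

Let $\Psi=(1-\beta)\Lx+\beta\Gamma$. By~\eqref{R}, the log-density of $R$ on $\cR$ is
\begin{equation}\label{ell}
\ell(w,u)=(\log\gamma-\Psi)(w)+\log q_1(u)+(\Psi+\log\bar H)(w+u).
\end{equation}
Let $\mathcal L$ be the convex set of functions $\ell_1(w)+\ell_2(u)+\ell_3(w+u)$ with $\|\ell_j\|_{BV}\le L'$. The constant $L'$ is fixed so large that $\mathcal L$ contains~\eqref{ell} for every member of $\cP_L$. With $\omega(u)=6u(b-u)/b^3$, define
\begin{align*}
S_1\ell(w)&=\int_0^b\ell(w,u)\omega(u)\dd u+\int_0^w\!\!\int_0^b\ell(s,u)\omega'(u)\dd u\,\dd s, && w\in[0,\theta],\\
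S_2\ell(t)&=\int_0^b\{\ell(t-u,u)-S_1\ell(t-u)\}\omega(u)\dd u, && t\in[b,\theta],
\end{align*}
and $S_3=S_1+S_2$ on $[b,\theta]$. These operators extend to signed measures $\mu$ on $\cR$. Namely, $S_1\mu$ is the image of $\omega\mu$ under $(w,u)\mapsto w$, plus the function $w\mapsto(\omega'\mu)([0,w]\times[0,b])$. Likewise, $S_2\mu$ is the image of $\omega\mu$ under $(w,u)\mapsto w+u$, minus $(S_1\mu)*\omega$, restricted to $[b,\theta]$.

\begin{lemma}[Inversion formula]\label{inversion}
For a member of $\cP_L$, put $M_1=e^{S_1\ell}$, $M_2=S_2\ell$, $M_3=e^{S_3\ell}$ and
\[
x(t)=\Big(1,\ t,\ \Lx(t),\ \int_{(b,t]}\frac{\dd M_3}{\bar H}\Big)^{\!\top}.
\]
There is a vector $a=(a_0,a_1,a_2,a_3)^\top$, unique if $\varsigma>0$, such that
\begin{equation}\label{reg}
M_2-\log\bar H=a^\top x\qquad\text{on }[b,\theta].
\end{equation}
For this vector and $0\le t\le\theta$,
\begin{equation}\label{inv}
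\beta=1-a_2,\qquad
\Gamma(t)=\frac1\beta\log\frac{U(0)}{U(t)},\qquad
U(t)=1-a_3\int_b^te^{a_0+a_1w+a_2\Lx(w)}M_1(\dd w).
\end{equation}
Here $\int_b^t$ means $\int_{(b,t]}$ for $t\ge b$ and $-\int_{(t,b]}$ for $t<b$.
\end{lemma}

\begin{definition}[The conditional reopening estimator]\label{estimator}
Given any law $\tilde P$ for $(W,\delta,V)$, with $(W,V)$-marginal $\tilde R$, define $\Phi(\tilde P)$ as follows. The functions $\bar H$ and $\Lx$ are computed from $\tilde P$, the latter by~\eqref{naive}.
\begin{enumerate}
\item Let $\hat\ell$ maximize $\int_\cR l\,\dd\tilde R-\int_\cR e^{l}$ over $l\in\mathcal L$. Let $\xi=e^{-\hat\ell}\tilde R-1$ be the residual measure.
\item Put $\hat M_2=S_2(\hat\ell+\xi)$, and $\hat M_j=e^{S_j\hat\ell}(1+S_j\xi)$ for $j=1,3$.
\item Using the $\hat M_j$, fit~\eqref{reg} by least squares in $\|\cdot\|_\circ$. Then apply~\eqref{inv}, and~\eqref{F} with $\Ls=\beta(\Lx-\Gamma)$.
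\end{enumerate}
Truncate the result to $[-1,2]$, and set it to zero if the fit is not unique or a formula is undefined. The estimator is $\Fn=\Phi(\Pn)$, where $\Pn$ is the law that gives $(W_i,\delta_i,V_i)$ a mass proportional to $K(\B_n^{-1}(\Z_i-\z))$. Without covariates, $\Pn$ is the empirical law.
\end{definition}

A maximizer exists by Helly's selection theorem, and any choice will do. Step~2 is a one-step bias correction. Expectations and probabilities are outer where necessary.

A \emph{hexagon} is a set $\{(w,u):w\in I_1,\ u\in I_2,\ w+u\in I_3\}$ with intervals $I_j\subseteq[0,\tau]$. Let $\cE$ consist of the sure event, the events $(W\in I)$ and $(W\in I,\delta=1)$ for intervals $I\subseteq[0,\tau]$, and the events that $(W,V)$ lies in a hexagon. This is a VC class closed under intersections. Put
\[
d(\tilde P,P)=\sup_{E\in\cE}|\tilde P(E)-P(E)|.
\]

\begin{assumptions}[Kernel smoothing]\label{kernel}\leavevmode
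\begin{enumerate}
\item $K$ is a bounded, compactly supported probability density with mean zero.
\item $\|\B_n\|\to0$ and $n|\B_n|\to\infty$, where $|\B_n|$ is the absolute determinant.
\item $g(\z)>0$. In a neighbourhood of $\z$, the functions $g(\cdot)P(E\mid\Z=\cdot)$ are $C^2$, with second derivatives bounded uniformly in $E\in\cE$.
\end{enumerate}
\end{assumptions}

Write $\epsilon_n=(n|\B_n|)^{-1/2}+\|\B_n\|^2$. Without covariates, Assumptions~\ref{kernel} are void and $\epsilon_n=n^{-1/2}$.

\begin{theorem}[Stability and functional consistency]\label{stable}
Let $P$ be the law of $(W,\delta,V)$ under a member of $\cP_L$ with $\varsigma>0$. There is a constant $A$, depending only on $L,L',b,\theta,\tau$, such that every law $\tilde P$ satisfies
\begin{equation}\label{lip}
\sup_{0\le t\le\theta}|\Phi(\tilde P)(t)-F(t)|\le A\,\frac{d(\tilde P,P)}{\varsigma}.
\end{equation}
If $\tilde P$ comes from a member of $\cP_L$, the same bound holds with $\tilde F$ in place of $\Phi(\tilde P)$. Under Assumptions~\ref{kernel}, $\sup_{t\le\theta}|\Fn(t)-F(t)|=O_P(\epsilon_n)$.
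\end{theorem}

Since $\tilde P$ is arbitrary, \eqref{lip} also bounds the effect of small departures of the data from the model. The factor $1/\varsigma$ cannot be improved in the minimax sense.

\begin{corollary}[Minimax rate and confidence bands]\label{minimax}
Suppose that there are no covariates.
\begin{enumerate}
\item There are $L_0,s_0>0$ such that, for each fixed $L\ge L_0$, uniformly in $n\ge1$ and $0<s\le s_0$,
\[
\inf_{\hat F}\ \sup_{\cP_L\cap\{\varsigma\ge s\}}
\mathbb E\sup_{0\le t\le\theta}|\hat F(t)-F(t)|\asymp\min\Big\{1,\frac1{s\sqrt n}\Big\}.
\]
The estimator $\Fn$ attains this rate without knowledge of $s$.
\item For $\alpha\in(0,1)$ there is a constant $k_\alpha$, depending only on $\alpha$, with the following property. Collect the functions $\tilde F$ of all members of $\cP_L$ with $d(\Pn,\tilde P)\le k_\alpha/\sqrt n$. For every $n$ and every member of $\cP_L$, identified or not, with probability at least $1-\alpha$ this set contains $F$ and lies within $2Ak_\alpha/(\varsigma\sqrt n)$ of $F$ on $[0,\theta]$.
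\end{enumerate}
\end{corollary}

We return to errors in both directions. Let $\cP_L^{\rm s}$ be the class of proportional specifications with $\beta\in[1/L,L]$ and $P(C>\tau)\ge1/L$, in which $\lambda,\gamma,q_0,q_1$ have $C^5[0,\tau]$ norm at most $L$ and $\gamma,q_1\ge1/L$. Let $\check{\mathbb F}^{(n)}$ be the function $\tilde F$ of a member that minimizes $d(\Pn,\tilde P)$ to within $1/n$.

\begin{theorem}[Consistency with errors in both directions]\label{rate2}
Let the true specification belong to $\cP_L^{\rm s}$ and satisfy Assumptions~\ref{nondeg}, with $1,\lambda,\gamma$ linearly independent. For every $\theta<\tau$ there is a constant $A$, which may depend on this specification, such that
\[
\sup_{0\le t\le\theta}|\tilde F(t)-F(t)|\le A\,d(\tilde P,P)
\]
for all members of $\cP_L^{\rm s}$. Under Assumptions~\ref{kernel}, $\sup_{t\le\theta}|\check{\mathbb F}^{(n)}(t)-F(t)|=O_P(\epsilon_n)$.
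\end{theorem}

Thus a single delayed review with two unknown error functions gives the same rate as an expert who knows the contamination mechanism.

\section{Functional weak convergence}\label{s:weak}

For one-sided reviewers we also obtain the limit law. The normalization is that of~\cite{BD}, although Definition~\ref{estimator} begins by fitting a density.

\begin{theorem}[Functional weak convergence of the conditional reopening estimator]\label{clt}
Let Assumptions~\ref{class} and~\ref{kernel} hold, with $\varsigma>0$ and $\sqrt{n|\B_n|}\,\|\B_n\|^2\to0$. Let $\mathbb G$ be the $P$-Brownian bridge on $\cE$. Then $\Phi$ is Hadamard differentiable at $P$, tangentially to a closed subspace that carries $\mathbb G$, and
\[
\sqrt{n|\B_n|}\,\big(\Fn-F\big)\overset{\rm D}{\to}
\Big(\frac{\int K^2}{g(\z)}\Big)^{1/2}\dot\Phi(\mathbb G)
\qquad\text{in }\ell^\infty([0,\theta]).
\]
The limit is a zero-mean Gaussian process. Without covariates, $\sqrt n(\Fn-F)\overset{\rm D}{\to}\dot\Phi(\mathbb G)$. The estimators of $\beta$ and $\Gamma$ converge jointly with $\Fn$, at the same rate, to a zero-mean Gaussian limit.
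\end{theorem}

\begin{remark}
If $\beta$ is known, fix $a_2=1-\beta$ in the fit and put $v_2=0$ in the definition of $\varsigma$. Theorems~\ref{stable} and~\ref{clt} then hold with the same proofs, and $\varsigma>0$ only requires that $\Gamma$ is not affine on $[b,\theta]$. For $\beta=1$, equation~\eqref{F} reduces to $1-F=e^{-\Lx}e^{\Gamma}$. The procedure then estimates the factor by which the na\"ive survival curve is biased.
\end{remark}

\section{Conclusion}\label{s:concl}

The delay of a review carries information that an immediate judgment lacks. Under the stated structural and nondegeneracy conditions, it identifies the survival function without a calibrated expert or a validated sample, and at no cost in the rate of convergence.

The independence of the delay and the form of the hazard after a false closure are substantive assumptions. The first can be secured by drawing review dates at random. Corollary~\ref{minimax} shows that large samples can be unavoidable when the hazards are close to linear dependence. We have not studied finite-sample performance or efficiency, and for reviewers who err in both directions we have proved a rate but no limit law. These are natural subjects for further work.

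\appendix

\section{Identification}

We first treat one-sided reviewers. Lemma~\ref{web} then handles the functional equation that arises for errors in both directions.

\begin{proof}[Proof of Theorem~\ref{gauge}]
Substitution in~\eqref{R} shows that~\eqref{orbit} is sufficient. Conversely, equivalent specifications share $\Lx$ by~\eqref{naive}, and hence share the censoring law on $[0,\tau]$. With $h=\tilde\Lambda_\star-\Ls$, equation~\eqref{R} gives
\[
\tilde\Gamma(\dd w)\tilde Q_1(\dd u)=e^{h(w+u)-h(w)}\Gamma(\dd w)Q_1(\dd u).
\]
Fix $t_0\in(0,\tau)$ and restrict to $[0,t_0]\times(0,\tau-t_0)$, where these measures are non-zero. Taking marginals shows that $\tilde\Gamma=\phi\,\Gamma$ and $\tilde Q_1=\psi\,Q_1$, with $\phi,\psi$ positive and continuous on the closed intervals. By continuity,
\[
\phi(w)\psi(u)=e^{h(w+u)-h(w)}
\]
for all $w\in[0,t_0]$ and all $u$ in the support of the restricted $Q_1$. That support contains $0$ and a sequence of positive numbers $u_n\downarrow0$.

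Taking $u=0$ shows that $\phi$ is a constant $c$. Taking $w=0$ gives $c\psi(u)=e^{h(u)}$. Therefore $h(w+u_n)=h(w)+h(u_n)$, and so
\[
h(\lfloor t/u_n\rfloor u_n)=\lfloor t/u_n\rfloor h(u_n),\qquad t\le t_0.
\]
By continuity, $h(u_n)/u_n$ has a limit $\kappa$ and $h(t)=\kappa t$. The constants $c,\kappa$ cannot depend on $t_0$, and~\eqref{orbit} follows as $t_0$ varies.

Under~\eqref{orbit}, the integrand in~\eqref{F} is multiplied by $ce^{-\kappa(t-w)}$. If $c\ne1$, this changes the integral for small $t>0$. If $c=1$ and $\kappa\neq0$, it changes the integral for every $t>0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{iff}]
For proportional specifications, \eqref{orbit} requires
\begin{equation}\label{linrel}
(\tilde\beta-\beta)\Lambda(t)+\tilde\beta(1-c)\Gamma(t)=\kappa t.
\end{equation}
Each stated condition forces $\tilde\beta=\beta$, $c=1$ and $\kappa=0$. The same argument gives Remark~\ref{pool}.

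If the condition fails, there is a non-trivial relation $v_1\Lambda+v_2\Gamma=v_3t$ with $v_2\ge0$, and with $v_1=0$ when $\beta$ is known. Since $\Lambda(\tau)>0$, we have $(v_2,v_3)\ne0$. For small $\epsilon>0$, put
\[
\tilde\beta=\beta+\epsilon v_1,\qquad c=1-\epsilon v_2/\tilde\beta,\qquad\kappa=\epsilon v_3.
\]
Then~\eqref{linrel} holds, $\tilde\Lambda$ is non-decreasing, and $\tilde Q_1((0,\tau))<1$. So~\eqref{orbit} defines an equivalent proportional specification with $(c,\kappa)\ne(1,0)$.
\end{proof}

Let $\cD=\partial_u\partial_w(\partial_w-\partial_u)$. It annihilates every sum of $C^3$ functions of $w$, of $u$ and of $w+u$.

\begin{lemma}[A functional equation]\label{web}
Let a smooth specification satisfy Assumptions~\ref{nondeg}. Let $v=\log f+\psi(u)$, with $f$ as in~\eqref{f} and $\psi\in C^4$. Let $\phi(v)$ be one of $e^{-v}$, $\log(1+e^v)$ and $\log|1-e^v|$. Then $\cD\phi(v)$ does not vanish identically on any non-empty open set where it is defined.
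\end{lemma}

\begin{proof}
Suppose that it does. Put $(x_1,x_2,x_3)=(w,u,-w-u)$ and write $v=\sum_iv_i(x_i)$, where $v_1=\log\pi+\Ls$ and $v_3(x_3)=-\Ls(-x_3)$. Let $p_i=v_i'(x_i)$, $y_i=v_i''(x_i)$ and $y_i'=v_i'''(x_i)$. In particular, $p_3=\ls(w+u)$ and $y_3=-\ls'(w+u)$.

If $p_i=p_j$ on a disc with $i\ne j$, both are constant there. Assumptions~\ref{nondeg} exclude this for $p_1$ and for $p_3$. We may therefore work on a disc where $p_1,p_2,p_3$ are distinct. Let $N(p)=\prod_i(p-p_i)$, and let $\Pi$ be the polynomial of degree at most two with $\Pi(p_i)=y_i$. Its coefficient of $p^2$ is
\[
\Theta=\sum_iy_i/N'(p_i).
\]

The vector fields $D_1=\partial_2-\partial_3$, $D_2=\partial_3-\partial_1$ and $D_3=\partial_1-\partial_2$ are tangent to the plane $\sum_ix_i=0$, and $\cD=-D_1D_2D_3$. We have $D_1v=p_2-p_3$ and $D_2D_3v=-y_1$, and cyclically. The chain rule gives
\[
0=D_1D_2D_3\phi(v)=(p_2-p_3)(p_3-p_1)(p_1-p_2)\{\phi'''(v)+\Theta\phi''(v)\}.
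\]
For the three choices of $\phi$, this says that $\Theta$ equals $1$, $\tanh(v/2)$ or $\coth(v/2)$, respectively. In each case,
\begin{equation}\label{ric}
D_j\Theta=\tfrac12(1-\Theta^2)D_jv,\qquad j=1,2,3.
\end{equation}

Regard $\Pi$ and $\Theta$ as functions of three free variables. The polynomial $\partial_i\Pi$ vanishes at $p_j$ for $j\ne i$, and equals $y_i'-\Pi'(p_i)y_i$ at $p_i$. Hence
\[
\partial_i\Theta=\frac{y_i'-\Pi'(p_i)y_i}{N'(p_i)}.
\]
By~\eqref{ric}, on the disc the quantity $m=2\partial_i\Theta-(1-\Theta^2)p_i$ does not depend on $i$. Consequently, the monic quartic
\[
G(p)=\Pi(p)^2+\{(1-\Theta^2)p+m\}N(p)
\]
satisfies
\[
G(p_i)=y_i^2,\qquad G'(p_i)=2y_i',\qquad i=1,2,3.
\]

The coefficients of $G$ are $C^1$ on the disc. Applying $D_j$ to them gives a polynomial $D_jG$ of degree at most three. Differentiating $G(p_i)=y_i^2$, and using $G'(p_i)=2y_i'$, shows that $D_jG$ vanishes at all three $p_i$. Since $D_jx_j=0$, differentiating $G'(p_j)=2y_j'$ shows that the zero at $p_j$ is double. Thus $D_jG=0$ for each $j$, and $G$ has constant coefficients. The identity $G(p_3)=y_3^2$ now reads $(\ls')^2=G(\ls)$ on an interval, contrary to Assumptions~\ref{nondeg}.
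\end{proof}

\begin{proof}[Proof of Theorem~\ref{twosided}]
By~\eqref{R}, equivalence gives $q_0+f=\tilde q_0+\tilde f$ on the triangle. Suppose that $\chi=\tilde q_0-q_0$ has no zero on some interval. There,
\[
\log|1-f/\chi|=\log\tilde f-\log|\chi|,
\]
and $\cD$ annihilates the right side. This contradicts Lemma~\ref{web} with $\psi=-\log|\chi|$. Hence $\tilde q_0=q_0$. Deleting $Q_0$ from both specifications leaves them equivalent, so Theorem~\ref{gauge} and~\eqref{linrel} give the remaining claims.
\end{proof}

\section{Functional consistency}

For a signed measure $\mu$, let $\|\mu\|_*$ be the supremum of $|\mu(E)|$ over intervals if $\mu$ lives on the line, and over hexagons if it lives on $\cR$. Let $\|\mu\|_1$ be its total variation. Constants in $\lesssim$ depend only on $L,L',b,\theta,\tau$, except in the proof of Theorem~\ref{rate2}. Lemma~\ref{mult} collects the properties of this norm, and Lemma~\ref{local} controls the weighted empirical law.

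\begin{lemma}[Multipliers]\label{mult}\leavevmode
\begin{enumerate}
\item If $h$ is a function on the line, or a function of one of $w,u,w+u$ on $\cR$, then $\|h\mu\|_*\le\|h\|_{BV}\|\mu\|_*$. Hence
\begin{equation}\label{prod}
\|\tilde h\tilde\mu-h\mu\|_*\le\|\tilde h-h\|_\infty\|\tilde\mu\|_1+\|h\|_{BV}\|\tilde\mu-\mu\|_*.
\end{equation}
\item If $h\in C^2(\cR)$, then $\|h\mu\|_*\lesssim\|h\|_{C^2}\|\mu\|_*$. Regarding a function of $w$ or of $u$ as a function on $\cR$ is a bounded operation in $\|\cdot\|_*$.
\item Each $S_j$ is bounded in $\|\cdot\|_*$, in total variation, on $L^2$ and on $L^\infty$.
\item If $l=\ell_1(w)+\ell_2(u)+\ell_3(w+u)\in\mathcal L$, then
\begin{equation}\label{S}
S_1l(w)=\ell_1(w)-\kappa_0w+\kappa_1,\qquad S_2l(t)=\ell_3(t)+\kappa_0t+\kappa_2,
\end{equation}
with constants $|\kappa_j|\lesssim1$. In particular, $\|S_jl\|_{BV}\lesssim1$.
\end{enumerate}
\end{lemma}

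\begin{proof}
For (1), write $h$ as a difference of non-negative monotone functions whose suprema sum to at most $\|h\|_{BV}$. Each is the integral of the indicators of its upper level sets. These sets are intervals in the relevant variable, and our classes of sets are closed under intersections.

For (2), the fundamental theorem of calculus in both variables writes $h$ as a mixture of indicators of rectangles, with total weight $\lesssim\|h\|_{C^2}$. The second claim holds because the sections of a hexagon are intervals.

Part (3) holds because the $S_j$ are composed of multiplication by $\omega$ or $\omega'$, taking images under $w$ or $w+u$, indefinite integration, convolution with $\omega$, and restriction. Each of these is bounded in all four norms.

For (4), put $\bar\ell_3(w)=\int\ell_3(w+u)\omega(u)\dd u$. Since $\omega(0)=\omega(b)=0$, we have $\int\omega'=0$ and $\bar\ell_3'(w)=-\int\ell_3(w+u)\omega'(u)\dd u$. The two terms of $S_1l$ are therefore
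\[
\ell_1(w)+\textstyle\int\ell_2\omega+\bar\ell_3(w)
\qquad\text{and}\qquad
w\int\ell_2\omega'-\bar\ell_3(w)+\bar\ell_3(0).
\]
Adding them gives the first identity, and substitution gives the second.
\end{proof}

\begin{lemma}[The weighted empirical law]\label{local}
Under Assumptions~\ref{kernel}, $d(\Pn,P)=O_P(\epsilon_n)$. If also $\sqrt{n|\B_n|}\,\|\B_n\|^2\to0$, then $\sqrt{n|\B_n|}(\Pn-P)$ converges weakly in $\ell^\infty(\cE)$ to $(\int K^2/g(\z))^{1/2}\mathbb G$.
\end{lemma}

\begin{proof}
We use the central limit theorem for classes that change with $n$~\cite[Theorem~2.11.22]{VW}. For suitably measurable classes, it gives a tight Gaussian limit under four conditions: square-integrable Lindeberg envelopes, a uniform entropy bound, asymptotic $L^2$-equicontinuity over a totally bounded index set, and convergence of the covariances. Apply it to
\[
|\B_n|^{-1/2}K(\B_n^{-1}(\Z-\z))1_E,\qquad E\in\cE.
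\]
The envelopes have bounded second moments and are uniformly $o(\sqrt n)$. Measurability and the entropy bound hold because $\cE$ is a finitely parametrized VC class. The mixed second moments converge uniformly to $g(\z)P(E\cap E')\int K^2$, and the means tend to zero. This gives the last two conditions, for the semimetric $P(E\triangle E')^{1/2}$.

By Taylor's formula, the mean of $|\B_n|^{-1}K(\B_n^{-1}(\Z-\z))1_E$ is $g(\z)P(E)+O(\|\B_n\|^2)$, uniformly in $E$. Dividing by the sample average for the sure event gives both claims. Without covariates, we use instead that $\cE$ is a Donsker class.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{inversion}]
By~\eqref{ell} and~\eqref{S},
\[
M_1=\gamma e^{-\Psi-\kappa_0w+\kappa_1},\qquad
M_2=\Psi+\log\bar H+\kappa_0t+\kappa_2,\qquad
M_3=e^{\kappa_1+\kappa_2}\gamma\bar H.
\]
The last coordinate of $x$ is thus $e^{\kappa_1+\kappa_2}(\Gamma-\Gamma(b))$. So~\eqref{reg} holds with
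\[
a=\big(\kappa_2+\beta\Gamma(b),\ \kappa_0,\ 1-\beta,\ \beta e^{-\kappa_1-\kappa_2}\big)^\top .
\]
The vector $x$ is the image of $(1,t,\Lambda,\Gamma)^\top$ under a bounded matrix with bounded inverse. Hence
\begin{equation}\label{sing}
\|v^\top x\|_\circ\gtrsim\varsigma|v|,\qquad v\in\mathbb R^4,
\end{equation}
which gives uniqueness. Finally,
\[
U(t)=1-\int_b^t\beta\gamma(w)e^{-\beta(\Gamma(w)-\Gamma(b))}\dd w=e^{-\beta(\Gamma(t)-\Gamma(b))}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{stable}]
Write $d=d(\tilde P,P)$. Both errors to be bounded are at most $2$, so we may assume that $d/\varsigma$ is below a small constant. Since $\varsigma\lesssim1$, $d$ is then small too. On $[0,\tau]$, both versions of $\bar H$ are bounded away from zero. By~\eqref{prod}, the two versions of $\bar H$, of $\log\bar H$ and of $\Lx$ differ uniformly by $\lesssim d$.

Let $\Delta=\ell-\hat\ell$. Since $\hat\ell$ is a maximizer and $\mathcal L$ is uniformly bounded,
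\begin{equation}\label{basic}
\|\Delta\|_{L^2}^2\lesssim\int_\cR\big\{e^{\hat\ell}-e^\ell-(\hat\ell-\ell)e^\ell\big\}
\le-\int_\cR\Delta\,\dd(\tilde R-R)\lesssim d.
\end{equation}
The last step is Lemma~\ref{mult}(1). The definitions give the exact identities
\begin{equation}\label{ident}
\begin{aligned}
\xi-\Delta&=e^{-\hat\ell}(\tilde R-R)+(e^\Delta-1-\Delta),\\
\hat M_2-M_2&=S_2(\xi-\Delta),\\
\hat M_j-M_j&=e^{S_j\hat\ell}\big\{S_j(\xi-\Delta)-(e^{S_j\Delta}-1-S_j\Delta)\big\},\qquad j=1,3.
\end{aligned}
\end{equation}
Both Taylor remainders have $L^1$ norm $\lesssim\|\Delta\|^2_{L^2}$. The factor $e^{-\hat\ell}$ is a product of three multipliers as in Lemma~\ref{mult}(1). That lemma therefore yields $\|\hat M_j-M_j\|_*\lesssim d$ and $\|\hat M_j\|_1\lesssim1$ for all $j$.

By~\eqref{prod}, the fitted regressors $\hat x$ satisfy $\|\hat x-x\|_\infty\lesssim d$. Since $d/\varsigma$ is small, \eqref{sing} holds for $\hat x$ as well, and the least squares fit $\hat a$ is unique. The residual at the true $a$ has $\|\cdot\|_\circ$ norm $\lesssim d$, and the residual at $\hat a$ is no larger. Hence $\|(\hat a-a)^\top\hat x\|_\circ\lesssim d$, and
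\[
|\hat a-a|\lesssim d/\varsigma.
\]
Now~\eqref{prod} gives $\|\hat U-U\|_\infty\lesssim d/\varsigma$, and $\|\hat U\|_{BV}\lesssim1$. Since $U$ and $\beta$ are bounded away from zero, the same two bounds hold for $\hat\Gamma$. Applying~\eqref{prod} to~\eqref{F} proves~\eqref{lip}.

Suppose that $\tilde P$ comes from $\cP_L$. Then~\eqref{basic}, applied with $\tilde P$ as the true law, gives $\hat\ell=\tilde\ell$ almost everywhere, so $\xi=0$. We have just shown that the fit is unique, so Lemma~\ref{inversion} gives $\Phi(\tilde P)=\tilde F$. The last claim follows from Lemma~\ref{local}. Note that the proof uses only hexagons contained in $\cR$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{minimax}]
Since $\cE$ is a VC class, $\mathbb E\,d(\Pn,P)\le A_0/\sqrt n$ for a universal $A_0$; see~\cite[Theorems~2.6.4 and~2.14.1]{VW}. Together with Theorem~\ref{stable}, this gives the upper bound in (1). By the bounded differences inequality, $d(\Pn,P)\le k_\alpha/\sqrt n$ with probability at least $1-\alpha$, where $k_\alpha=A_0+\sqrt{\log(1/\alpha)/2}$. Part (2) follows from Theorem~\ref{stable} and the triangle inequality.

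For the lower bound, take $C=2\tau$ and $\beta=1$. For $0<\epsilon\le1$ and $0<\eta\le1/2$, define on $[0,2\tau]$
\begin{align*}
\lambda&=1+t^2,&\gamma&=1+\epsilon t,&q_1&=e^{-\tau}/(8\tau),\\
\tilde\lambda&=\lambda+\eta\gamma,&\tilde\gamma&=(1-\eta)\gamma,&\tilde q_1&=q_1e^{\eta u}/(1-\eta).
\end{align*}
Both delay densities have mass at most $1/2$, and both specifications lie in $\cP_L$ for $L\ge L_0$. Expanding in $1,t,t^2,t^3$ shows that both have $\varsigma\ge s_0\epsilon$ for a constant $s_0>0$. Take $\epsilon=s/s_0$.

The two laws of $(W,\delta)$ agree. Given a closure at $w$, a reopening has probability at most $1/4$ under $P$. By~\eqref{R}, the ratio of the two reopening densities is
\[
\exp\{\eta u-\eta(\Gamma(w+u)-\Gamma(w))\}=1+O(\eta\epsilon).
\]
The likelihood ratio of one observation is thus uniformly $1+O(\eta\epsilon)$, and the $\chi^2$ divergence is $O(\eta^2\epsilon^2)$. Let $\eta$ be a small multiple of $\min\{1,1/(\epsilon\sqrt n)\}$. The two sample laws are then within $1/2$ in total variation, while
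\[
\tilde F(\theta)-F(\theta)=e^{-\Lambda(\theta)}(1-e^{-\eta\Gamma(\theta)})\gtrsim\eta.
\]
Le Cam's two-point inequality completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{rate2}]
We bound the error in $q_0$ and then reduce to the one-sided case.

\emph{Step 1: choice of the rectangle.} Since $\lambda,\gamma$ are linearly independent, $\pi'(w_0)\ne0$ for some $w_0\in(0,\tau)$. Note that
\[
\partial_w\log f(w,u)=\pi'(w)/\pi(w)+\ls(w)-\ls(w+u).
\]
Increase $\theta$ and choose $b$ small, so that $w_0<\theta\le\tau-b$, $\varsigma>0$, and $\partial_wf$ has no zero on $I\times[0,b]$ for an open interval $I\subset(0,\theta)$ containing $w_0$. Let $\varphi\ge0$ be smooth, non-zero and supported in $I$. Put
\[
A_1(u)=\int\frac{\varphi'(w)}{f(w,u)}\dd w,\qquad A_2(u)=\int\frac{\varphi''(w)}{f(w,u)}\dd w.
\]
These functions are $C^4$. Integration by parts shows that $A_1$ has no zero on $[0,b]$.

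\emph{Step 2: removing the closure density.} On $\cR$, we have $R=m\mu$, where
\[
\mu=q_0+f,\qquad m=\bar H(w+u)e^{\Lx(w+u)-\Lx(w)}(\lambda+\gamma)(w).
\]
Let $d=d(\tilde P,P)$. The first two factors of $m$ change by $\lesssim d$ uniformly, and the last changes by $\lesssim d$ in $\|\cdot\|_*$. Also, $\tilde\mu-\mu=\{\tilde R-R-\tilde\mu(\tilde m-m)\}/m$. Lemma~\ref{mult} gives
\begin{equation}\label{mmu}
\|\tilde m-m\|_*+\|\tilde\mu-\mu\|_*\lesssim d.
\end{equation}

\emph{Step 3: $\|\tilde q_0-q_0\|_*\lesssim d$ on $[0,b]$.} Otherwise there are members of $\cP_L^{\rm s}$, indexed by $n$ and at distance $d_n$ from $P$, with $N_n=\|q_{0,n}-q_0\|_*>nd_n$. Then $d_n\to0$. By the Arzel\`a--Ascoli theorem, along a subsequence their densities converge in $C^4$ and $\beta_n$ converges. By~\eqref{mmu}, the limit has the same $\mu$ on $\cR$. The argument for $\tilde q_0=q_0$ in the proof of Theorem~\ref{twosided} is local, so the limit has the same $q_0$ on $[0,b]$. Hence $f_n\to f$ in $C^4(\cR)$. Define
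\[
\chi_n=\frac{q_{0,n}-q_0}{N_n},\qquad
h_n=\int_0^1\frac{\dd s}{f+s(f_n-f)},\qquad
\Xi_n=\frac{\log f-\log f_n}{N_n}.
\]
Then $h_n\to1/f$ in $C^4$, $\cD\Xi_n=0$, and
\[
\Xi_n=h_n\chi_n-h_n(\mu_n-\mu)/N_n.
\]
The last term tends to zero in $\|\cdot\|_*$ by~\eqref{mmu}. In particular, $\|\Xi_n\|_*$ is bounded.

Put $y_n(u)=\int\varphi'\Xi_n\dd w$ and $\zeta_n(u)=\int\varphi''\Xi_n\dd w$. Both are bounded in $\|\cdot\|_*$. Integrating $\varphi\,\cD\Xi_n=0$ by parts in $w$ gives $(y_n'+\zeta_n)'=0$. So $y_n(u)+\int_0^u\zeta_n$ is affine. This affine function is bounded in $\|\cdot\|_*$, hence uniformly. It follows that $y_n$ is uniformly bounded.

On the other hand, $\|y_n-A_1\chi_n\|_*\to0$. Thus $\chi_n$ differs from the uniformly bounded function $y_n/A_1$ by $o(1)$ in $\|\cdot\|_*$. Apply the Arzel\`a--Ascoli theorem to the primitives of $y_n/A_1$. Along a subsequence, $\chi_n$ converges in $\|\cdot\|_*$ to a bounded function $\chi$ with $\|\chi\|_*=1$.

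Now $\Xi_n\to\chi/f$ in $\|\cdot\|_*$, so $\cD(\chi/f)=0$ in the sense of distributions. Also, $A_1\chi+\int_0^uA_2\chi$ is almost everywhere affine. This identity shows first that $\chi$ has a continuous version, and by iteration that $\chi\in C^4$. On an interval where $\chi\ne0$, we have $\chi/f=\pm e^{-v}$ with $v=\log f-\log|\chi|$. This contradicts Lemma~\ref{web}.

\emph{Step 4: conclusion.} Delete $Q_0$ and $\tilde Q_0$ from the two specifications. The results lie in $\cP_{L_1}$ for some fixed $L_1$, and their $F$, $H$ and $H_1^\times$ are unchanged. Their reopening measures are $R-mq_0$ and $\tilde R-\tilde m\tilde q_0$. By~\eqref{mmu} and Step~3, these differ by $\lesssim d$ in $\|\cdot\|_*$ on $\cR$. Theorem~\ref{stable} gives the asserted bound. The fitted member is within $2d(\Pn,P)+1/n$ of $P$, so Lemma~\ref{local} gives the rate.
\end{proof}

\section{Weak convergence}

We complete the spaces of signed measures under $\|\cdot\|_*$. The multipliers and operators of Lemma~\ref{mult} extend by continuity. Let $\mathbb B$ be the closure of the bounded functions, on an interval or on $\cR$. It is preserved by these multipliers and operators. Part (2) of the next lemma is the usual differentiability of Stieltjes integration; see~\cite{Gill}.

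\begin{lemma}[Limits of products]\label{limits}\leavevmode
\begin{enumerate}
\item Let $h_n$ and $h$ be bounded functions that act as uniformly bounded multipliers for $\|\cdot\|_*$, with $h_n\to h$ in $L^1$. If $\mu_n\to\mu\in\mathbb B$, then $h_n\mu_n\to h\mu$.
\item On an interval, let $\|h_n\|_{BV}$ and $\|\mu_n\|_1$ be bounded, and let $r_n\to\infty$. If $r_n(h_n-h)\to\dot h$ uniformly and $r_n(\mu_n-\mu)\to\dot\mu$, then $r_n(h_n\mu_n-h\mu)\to\dot h\mu+h\dot\mu$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (1), let $\nu$ be a bounded function. Up to a constant,
\[
\|h_n\mu_n-h\mu\|_*\lesssim\|\mu_n-\nu\|_*+\|\mu-\nu\|_*+\|\nu\|_\infty\|h_n-h\|_{L^1}.
\]
Let $n\to\infty$ and then $\nu\to\mu$.

For (2), the expression equals $r_n(h_n-h)\mu_n+h\,r_n(\mu_n-\mu)$. It remains to show that $\dot h(\mu_n-\mu)\to0$. This follows from Lemma~\ref{mult}(1), since $\dot h$ is a uniform limit of functions of bounded variation and $\|\mu_n-\mu\|_1$ is bounded.
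\end{proof}

\begin{proof}[Proof of Theorem~\ref{clt}]
Let $\mathbb D_0$ be the closure in $\ell^\infty(\cE)$ of the maps $E\mapsto\int_Eh\,\dd P$, with $h$ bounded and centred. The support of a tight centred Gaussian law is the closure of its reproducing kernel Hilbert space~\cite[Lemma~5.1]{VZ}. For $\mathbb G$, that space consists of such maps with centred $h\in L^2(P)$. Hence $\mathbb G\in\mathbb D_0$ almost surely. Since $R$ has a bounded density on $\cR$, each $G\in\mathbb D_0$ restricts on the hexagons in $\cR$ to an element $G_\cR\in\mathbb B$.

Let $P_n$ be laws with $r_n(P_n-P)\to G\in\mathbb D_0$, where $r_n\to\infty$. We use the notation of the proof of Theorem~\ref{stable}, with $\tilde P=P_n$. By~\eqref{basic}, $\Delta\to0$ in $L^2$. Lemma~\ref{limits}(1) then gives $r_n\int_\cR\Delta\,\dd(\tilde R-R)\to0$. A second use of~\eqref{basic} yields
\[
r_n\|\Delta\|_{L^2}^2\to0.
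\]
The Taylor remainders in~\eqref{ident} are therefore negligible. Moreover, $e^{-\hat\ell}$ and $e^{S_j\hat\ell}$ are uniformly bounded multipliers that converge in $L^1$. By Lemma~\ref{limits}(1),
\[
r_n(\hat M_2-M_2)\to S_2(e^{-\ell}G_\cR),\qquad
r_n(\hat M_j-M_j)\to e^{S_j\ell}S_j(e^{-\ell}G_\cR),\quad j=1,3,
\]
in $\|\cdot\|_*$. These limits are continuous linear functions of $G$.

Every remaining operation in Definition~\ref{estimator} is of one of three kinds. The first is a smooth pointwise transformation, which is differentiable in the uniform norm because $\bar H$, $U$ and $\beta$ are bounded away from zero. The second is the integration of a function against a measure, to which Lemma~\ref{limits}(2) applies; the required variation bounds were obtained in the proof of Theorem~\ref{stable}. The third is the solution of the least squares equations. Their entries are bounded bilinear forms in $\|\cdot\|_*$, and their Gram matrix is invertible by~\eqref{sing}. The final truncation is inactive for large $n$.

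Hence $r_n(\Phi(P_n)-F)$ converges uniformly to a continuous linear function $\dot\Phi(G)$, and the same holds for the estimators of $\beta$ and $\Gamma$. This is Hadamard differentiability tangentially to $\mathbb D_0$. Lemma~\ref{local} and the functional delta method~\cite[Theorem~3.9.4]{VW} complete the proof.
\end{proof}

\begin{thebibliography}{99}\small

\bibitem{Beran} Beran, R. (1981). Nonparametric regression with randomly censored survival data. Technical report, University of California, Berkeley.

\bibitem{BD} Bladt, M. and Dinesen, K. V. (2025). Nonparametric survival estimation with contaminated and adjudicated events. arXiv:2512.14959.

\bibitem{BF} Bladt, M. and Furrer, C. (2024). Expert Kaplan--Meier estimation. \emph{Scand. Actuar. J.} \textbf{2024} 1--27.

\bibitem{BB} Blaschke, W. and Bol, G. (1938). \emph{Geometrie der Gewebe}. Springer, Berlin.

\bibitem{BrB} Braden, H. W. and Buchstaber, V. M. (1997). The general analytic solution of a functional equation of addition type. \emph{SIAM J. Math. Anal.} \textbf{28} 903--923.

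\bibitem{BFS} Buchardt, K., Furrer, C. and Sandqvist, O. L. (2023). Estimation for multistate models subject to reporting delays and incomplete event adjudication. arXiv:2311.04318.

\bibitem{CK} Cook, T. D. and Kosorok, M. R. (2004). Analysis of time-to-event data with incomplete event adjudication. \emph{J. Amer. Statist. Assoc.} \textbf{99} 1140--1152.

\bibitem{DZW} Deng, Y., Zeng, D. and Wang, Y. (2026). Semiparametric analysis of interval-censored data subject to inaccurate diagnoses with a terminal event. arXiv:2601.07044.

\bibitem{Freund} Freund, J. E. (1961). A bivariate extension of the exponential distribution. \emph{J. Amer. Statist. Assoc.} \textbf{56} 971--977.

\bibitem{Gill} Gill, R. D. (1989). Non- and semi-parametric maximum likelihood estimators and the von Mises method (Part 1). \emph{Scand. J. Statist.} \textbf{16} 97--128.

\bibitem{Hait} Hait, S. (2026). Orthogonal validation-augmented Cox regression with internally validated failure indicators: cross-fitted estimation, risk-set linearization, and validation design. arXiv:2608.28839.

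\bibitem{HW} Hui, S. L. and Walter, S. D. (1980). Estimating the error rates of diagnostic tests. \emph{Biometrics} \textbf{36} 167--171.

\bibitem{KNN} Kuang, D., Nielsen, B. and Nielsen, J. P. (2008). Identification of the age-period-cohort model and the extended chain-ladder model. \emph{Biometrika} \textbf{95} 979--986.

\bibitem{LMNP} Lee, Y. K., Mammen, E., Nielsen, J. P. and Park, B. U. (2015). Asymptotics for in-sample density forecasting. \emph{Ann. Statist.} \textbf{43} 620--651.

\bibitem{MZ} Maller, R. A. and Zhou, X. (1996). \emph{Survival Analysis with Long-Term Survivors}. Wiley, Chichester.

\bibitem{MJ} McKeown, K. and Jewell, N. P. (2010). Misclassification of current status data. \emph{Lifetime Data Anal.} \textbf{16} 215--230.

\bibitem{SR} Slud, E. V. and Rubinstein, L. V. (1983). Dependent competing risks and summary survival curves. \emph{Biometrika} \textbf{70} 643--649.

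\bibitem{Tsiatis} Tsiatis, A. (1975). A nonidentifiability aspect of the problem of competing risks. \emph{Proc. Natl. Acad. Sci. USA} \textbf{72} 20--22.

\bibitem{VZ} van der Vaart, A. W. and van Zanten, J. H. (2008). Reproducing kernel Hilbert spaces of Gaussian priors. \emph{IMS Collections} \textbf{3} 200--222.

\bibitem{VW} van der Vaart, A. W. and Wellner, J. A. (1996). \emph{Weak Convergence and Empirical Processes}. Springer, New York.

\end{thebibliography}
\end{document}
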